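\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}[1]{\textsc{#1}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\NC}{NC}
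\DeclareMathOperator{\Cat}{Cat}

\title{The Density of the Second Signature Component\\ of the Free Brownian Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that the second component of the signature of the free Brownian bridge has a bounded density, that its support is one interval $[-\rho,\rho]$, and that the density is strictly positive and real analytic for $0<|x|<\rho$. Contrary to an earlier claim, this law is not freely infinitely divisible. Away from the origin, continuity of the density and its positivity inside the support also hold for the symmetric laws whose even moments are the meander polynomials at a positive integer. Every higher component of the signature has a density, which is continuous away from the origin.
\end{abstract}

\section{Introduction}

The subject of this note is the distribution of the iterated integral of a free Brownian bridge against itself.

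Iterated integrals with values in tensor products are the basic objects of \ts{Lyons}'s theory of rough paths \cite{Lyons}. For free Brownian motion the second one was constructed by \ts{Capitaine} and \ts{Donati-Martin} \cite{CDM}, see also \ts{Victoir} \cite{Victoir}. For the free Brownian bridge $\beta$ on $[0,2\pi]$, \ts{Ortmann} \cite[Proposition 4.1]{Ortmann} found the series
\begin{equation}\label{Eq:Z}
Z=\int_0^{2\pi}\beta\otimes\d\beta=\sum_{n=1}^\infty\frac1n\,(\xi_n\otimes\eta_n-\eta_n\otimes\xi_n),
\end{equation}
where the $\xi_n,\eta_n$ are free standard semicirculars. He obtained smooth positive densities on a single interval for the square norm of $\beta$ and for its commutator L\'evy area, and left the corresponding question for $Z$ open. We answer it at every point but one. The law of $Z$ has a bounded density and support $[-\rho,\rho]$, where $\rho=\|Z\|$, and the density is strictly positive and real analytic for $0<|x|<\rho$ (Theorem~\ref{Thm:Main}). We do not know whether it is continuous at the origin.

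The method of \cite{Ortmann} rests on free infinite divisibility, and it is stated there that $Z$ has this property as well. The argument assumes that the summands in \eqref{Eq:Z} are free, and they are not. In Section~\ref{Sec:Cum} we correct the formula for the cumulants and prove that $Z$ is \emph{not} freely infinitely divisible.

The variable $Z$ has the same law as a member of the family
\begin{equation}\label{Eq:Xlambda}
X_\lambda=\sum_{i=1}^\infty\lambda_i\,s_i\otimes s_i,\qquad \lambda_1>0,\quad\lambda_i\ge0,\quad\sum_i\lambda_i^2<\infty,
\end{equation}
with free standard semicirculars $s_i$. \ts{Nica} \cite{Nica} showed that for $d$ weights equal to $1$, and the others zero, the even moments are the meander polynomials of \ts{Di Francesco--Golinelli--Guitter} \cite{DGG} evaluated at $d$. No closed formula is known for these when $d\ge2$, so we have to work without a scalar transform. Our results on \eqref{Eq:Xlambda} are as follows. If $\lambda_i=O(i^{-\gamma})$ with $\gamma>3/4$, which includes the meander case, there is a density that is continuous on $\R\setminus\{0\}$ and positive for $0<|x|<\|X_\lambda\|$ (Theorem~\ref{Thm:Pos}). If $\lambda_i\asymp i^{-\gamma}$ with $\gamma>3/4$, it is also real analytic on the latter set (Theorem~\ref{Thm:Analytic}). We do not prove analyticity for finitely many weights.

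We regard $X_\lambda$ as an operator-valued semicircular element whose coefficients lie in the first tensor factor. Regularity of such elements has mainly been studied in two settings. For matrix coefficients the Cauchy transform is algebraic, see \ts{Shlyakhtenko--Skoufranis} \cite{SS}. For coefficients in a von Neumann algebra, \ts{Alt--Erd\H os--Kr\"uger} \cite{AEK} give a detailed description when the covariance map is \emph{flat}, that is, comparable to the trace on positive elements. Our coefficient algebra is infinite dimensional and the covariance is not flat, as one sees by applying it to a small spectral projection of $s_1$. Moreover, even flat models can have zeros inside the support.

In Section~\ref{Sec:Dens} we show, for general coefficients with the above decay, that the operator-valued Cauchy transform at $x+iy$, $x\ne0$, differs from its boundary value by a term of small norm and a term of trace norm $o(y)$. This also yields a density for every higher component of the signature. In Section~\ref{Sec:Pos} we show that an interior zero of the density of $X_\lambda$ would force the second term to have trace norm at least of order $y$. That step is a quantitative form of the theorem of \ts{Pimsner--Voiculescu} \cite{PV} on the absence of projections. In Section~\ref{Sec:An} the high frequencies in \eqref{Eq:Z} are used to pass from positivity to analyticity.

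\section{Free Probability Theory}\label{Sec:FPT}

This section fixes notation and lists the standard facts that we use. Our general reference is \cite{NS}.

\subsection{Semicircular Elements with Operator Coefficients}

Let $\F$ be the full Fock space with orthonormal basis $(e_\bw)$, indexed by finite words in the positive integers. The empty word gives the vacuum $\Omega$. Put $l_ie_\bw=e_{i\bw}$, $r_ie_\bw=e_{\bw i}$ and $s_i=l_i+l_i^*$. The $s_i$ are free standard semicirculars for the vacuum state $\phi$, which is a faithful trace on the von Neumann algebra $\A$ that they generate.

Let $\B$ be a von Neumann algebra with a faithful normal tracial state, also written $\phi$. We put $\|b\|_p=\phi(|b|^p)^{1/p}$ and $\langle a,b\rangle=\phi(b^*a)$. On $\B\otimes\A$ we use the trace $\hphi=\phi\otimes\phi$ and the expectation $E=\mathrm{id}\otimes\phi$, and we identify $b$ with $b\otimes1$. For self-adjoint $a_i\in\B$ with $\sum\|a_i\|^2<\infty$ set
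\begin{equation}\label{Eq:X}
X=\sum_i a_i\otimes s_i,\qquad \cS(b)=\sum_ia_iba_i,\qquad t_d=\sum_{i>d}\|a_i\|^2 .
\end{equation}
Since $l_i^*l_j=\delta_{ij}$, the first series converges in norm and $\|X\|\le2\sqrt{t_0}$. The variable $X_\lambda$ is the case $\B=\A$, $a_i=\lambda_is_i$.

\subsection{The Operator-Valued Cauchy Transform}

Let $\omega\in\B$ with $\Im\omega\ge y>0$. Put $R=(\omega-X)^{-1}$, $G=G(\omega)=E(R)$ and $h=-\Im G$. By \ts{Helton--Rashidi Far--Speicher} \cite{HRS}, $G$ is the only solution of
\begin{equation}\label{Eq:Dyson}
G^{-1}=\omega-\cS(G)
\end{equation}
for which $-\Im G$ is positive and invertible. From $-\Im R=R^*(\Im\omega)R=R(\Im\omega)R^*$ we get
\begin{equation}\label{Eq:Ward}
E(RR^*)\le h/y,\qquad E(R^*R)\le h/y .
\end{equation}
We use the Cauchy--Schwarz inequality for $E$ in the following form. If $h_1,h_2$ are positive and invertible, $E(AA^*)\le h_1$ and $E(B^*B)\le h_2$, then
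\begin{equation}\label{Eq:CS}
E(AB)=h_1^{1/2}\,\Gamma\,h_2^{1/2}\quad\text{with }\|\Gamma\|\le1 .
\end{equation}
Usually $\omega$ will be a scalar $z=x+iy\in\C^+$. Then $\phi(G(z))$ is the Cauchy transform of the law $\mu$ of $X$. The automorphism $s_i\mapsto-s_i$ of the second factor shows that $\mu$ is symmetric and that $G(-\bar z)=-G(z)^*$. So we need only consider $x\ge0$.

\subsection{The Signature}\label{Sec:Sig}

For real $g\in L^2[0,2\pi]$ let $\beta(g)=\int g\,\d\beta$. Then $\beta(1)=0$, and $\beta$ maps an orthonormal family of functions of mean zero to free standard semicirculars. By induction from the bound $\|X\|\le2\sqrt{t_0}$, the map
\[
g_1\otimes\dots\otimes g_n\longmapsto\beta(g_1)\otimes\dots\otimes\beta(g_n)
\]
extends to a linear map $I_n$ on real $L^2([0,2\pi]^n)$ with $\|I_n(g)\|\le2^n\|g\|_{L^2}$. The \emph{$n$th component of the signature} is $Z_n(t)=I_n(\one_{\{u_1<\dots<u_n<t\}})$. It is the norm limit of its Riemann sums, and $Z=Z_2(2\pi)$.

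Both $(\xi_1,\eta_1,\xi_2,\eta_2,\dots)$ and $(\eta_1,-\xi_1,\eta_2,-\xi_2,\dots)$ are sequences of free standard semicirculars. By \eqref{Eq:Z}, therefore, $Z$ has the law of $X_\lambda$ with
\begin{equation}\label{Eq:lambdaZ}
\lambda=\bigl(1,1,\tfrac12,\tfrac12,\tfrac13,\tfrac13,\dots\bigr).
\end{equation}

\section{Cumulants and Meanders}\label{Sec:Cum}

Lemma 4.3 of \cite{Ortmann} asserts that the tensors in \eqref{Eq:Z} are free. However, for $A=(\xi_1\otimes\eta_1)^2$ and $B=(\xi_2\otimes\eta_2)^2$ we have $\hphi(ABAB)=\phi(\xi_1^2\xi_2^2\xi_1^2\xi_2^2)^2=9$, while freeness would give $4+4-1=7$. For a general study of freeness in tensor products see \ts{Collins--Gaudreau Lamarre} \cite{CL}. We therefore compute the cumulants afresh. The later sections do not depend on this one.

\subsection{The Free Cumulants}

A \emph{meandric system} of order $n$ is a pair of non-crossing pairings of $\{1,\dots,2n\}$. Drawn above and below a line, they form closed loops. The system is \emph{irreducible} \cite{LZ} if no proper non-empty subinterval is a union of loops. Equivalently, the join of the two pairings in $\NC(2n)$ has one block. Give a loop through $2j$ points the weight $w_j=\sum_i\lambda_i^{2j}$, and a system the product of the weights of its loops. For $Z$ we have $w_j=2\zeta(2j)$. The case $w_j\equiv1$ of the next result is in \cite{Ortmann} and \cite{Nica}.

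\begin{prop}\label{Prop:Cum}
The odd free cumulants of $X_\lambda$ vanish. The cumulant $c_n$ of order $2n$ is the total weight of the irreducible systems of order $n$. In particular
\begin{align*}
c_1&=w_1,\quad c_2=2w_2,\quad c_3=8w_3,\quad c_4=42w_4+4w_2^2,\quad c_5=262w_5+60w_3w_2,\\
c_6&=1828w_6+468w_4w_2+232w_3^2+18w_2^3,\\
c_7&=13820w_7+3864w_5w_2+3668w_4w_3+518w_3w_2^2 .
\end{align*}
\end{prop}

\begin{proof}
Apply the Wick formula for semicirculars in each tensor factor. The index $i$ must be constant along each loop, so $m_n=\hphi(X_\lambda^{2n})$ is the total weight of all systems of order $n$. Group the systems by their join in $\NC(2n)$. A system with a given join amounts to an irreducible system on each block, and the weights multiply. This is the moment-cumulant formula, which proves the first two assertions.

For the series $\mathcal M(t)=\sum_{n\ge0}m_nt^n$ and $\mathcal C(t)=1+\sum c_nt^n$ that formula reads
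\begin{equation}\label{Eq:MC}
\mathcal M(t)=\mathcal C\bigl(t\mathcal M(t)^2\bigr).
\end{equation}
An irreducible system of order $n\ge2$ has no loop through just two points, so for $n\le7$ it has at most three loops. The numbers of all systems with at most three loops are tabulated in \cite[Section 2.3]{DGG}:
\[
\begin{array}{l|rrrrrrr}
n&1&2&3&4&5&6&7\\\hline
\text{one loop}&1&2&8&42&262&1828&13820\\
\text{two loops}&0&2&12&84&640&5236&45164\\
\text{three loops}&0&0&5&56&580&5894&60312
\end{array}
\]
Treat the $w_j$ as indeterminates and set them all equal to $q$. Then \eqref{Eq:MC} gives $c_4=42q+4q^2$, $c_5=262q+60q^2$ and
\[
c_6=1828q+700q^2+18q^3,\qquad c_7=13820q+7532q^2+518q^3 .
\]
It remains to split $700$ and $7532$ by loop lengths.

Let a dot denote $\partial/\partial w_2$ at $w_j\equiv1$, where $m_n=\Cat_n^2$ is the square of a Catalan number. Then $\dot m_n$ counts systems with a marked loop through four points. Such a loop has two possible shapes, and it cuts the other points into four cyclically ordered gaps of even sizes $2j_1,\dots,2j_4$. The system can be completed in $\Cat_{j_1+j_3}\Cat_{j_2+j_4}\prod_k\Cat_{j_k}$ ways. The loop has $2j_4+1$ positions, and by cyclic symmetry this factor can be replaced by its average $n/2$. Hence
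\[
\dot m_n=n\,[t^{n-2}]\,\mathcal W(t)^2,\qquad\mathcal W(t)=\sum_{j\ge0}\Cat_j\Cat_{j+1}t^j .
\]
Lagrange inversion in \eqref{Eq:MC} gives $\partial m_n/\partial c_k=\frac nk[t^n]u^k$, where $u=t\mathcal M^2$. Therefore
\begin{align*}
\sum_k\frac{\dot c_k}{k}u^k=t^2\mathcal W^2&=t^2+4t^3+24t^4+180t^5+1556t^6+14840t^7+\cdots\\
&=u^2+2u^4+12u^5+87u^6+700u^7+\cdots .
\end{align*}
So $\dot c_6=522$ and $\dot c_7=4900$. The coefficient of $w_4w_2$ is $522-3\cdot18=468$, and that of $w_5w_2$ is $4900-2\cdot518=3864$.
\end{proof}

The formula in \cite[Proposition 4.15]{Ortmann} agrees with this for $c_1,c_2,c_3$, but gives $46w_4$ for $c_4$.

\subsection{Free Infinite Divisibility}

\begin{thm}\label{Thm:NotFID}
The law of $Z$ is not freely infinitely divisible. Neither is that of $\sum_{i=1}^ds_i\otimes s_i$ for any $d\ge2$.
\end{thm}

\begin{proof}
The free cumulants $k_n$ of a compactly supported freely infinitely divisible law satisfy $\sum_{i,j\ge1}\alpha_i\alpha_jk_{i+j}\ge0$ for all finitely supported real $\alpha$ \cite[Theorem 13.16]{NS}. Take $(\alpha_1,\alpha_3,\alpha_5,\alpha_7)=(-48,71,-17,1)$ and all other $\alpha_i$ zero. The sum becomes
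\[
\Delta=c_7-34c_6+431c_5-2510c_4+6673c_3-6816c_2+2304c_1 .
\]
If $w_j\equiv d$ then $\Delta=d(1226-448d-94d^2)$, which is negative for $d\ge2$. If $w_j=2\zeta(2j)$ then $c_1,\dots,c_7$ are, with errors below $10^{-4}$,
\[
3.2899,\quad4.3293,\quad16.2775,\quad103.0853,\quad788.7837,\quad6834.3095,\quad64312.6055 .
\]
Hence $-144<\Delta<-138$.
\end{proof}

\section{Existence of the Density}\label{Sec:Dens}

In this section $X$ is the general element \eqref{Eq:X}. Most results require
\begin{equation}\label{Eq:Decay}
\|a_i\|\le C_0\,i^{-\gamma}\quad\text{for all $i$, with }\gamma>3/4 .
\end{equation}
For $0<r<1$ let $D_r=\{x+iy\colon r\le x\le1/r,\ 0<y\le1\}$. The letters $c,C$ denote positive constants that may depend on $r$, $C_0$ and $\gamma$, but not on $z$.

\subsection{A Bound on the Cauchy Transform}

We use the balanced polar decomposition of \ts{Ajanki--Erd\H os--Kr\"uger} \cite{AjEK}. For $z\in\C^+$ put $A=h^{-1/2}(\Re G)h^{-1/2}$ and $Q_0=h^{1/2}(1+A^2)^{1/4}$. Then $G=Q_0U_0Q_0^*$ with the unitary $U_0=(A-i)(1+A^2)^{-1/2}$. With $Q=(Q_0Q_0^*)^{1/2}$ we obtain
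\[
G=QUQ,\qquad Q\text{ positive and invertible},\qquad U\text{ unitary}.
\]
Both factors are norm continuous in $z$. The element $f=-\Im U=Q^{-1}hQ^{-1}$ is invertible, commutes with $U$ and satisfies $0\le f\le1$. Put
\[
b_i=Qa_iQ,\qquad F(v)=\sum_ib_ivb_i,\qquad g_i=f^{-1/2}b_if^{1/2}.
\]
Multiplying \eqref{Eq:Dyson} by $Q$ on both sides, and then taking imaginary parts, we get
\begin{equation}\label{Eq:Balanced}
zQ^2=U^*+F(U),\qquad yQ^2=f-F(f).
\end{equation}
The second equation shows that $\|\sum_ig_ig_i^*\|<1$.

\begin{lem}\label{Lem:Bound}
The map $F$ is a contraction of $L^2(\B)$, and $\|b_i\|\le1$ for all $i$. Under \eqref{Eq:Decay} there is $M=M(r,C_0,\gamma)$ such that $\|G\|\le\|Q\|^2\le M$ whenever $|z|\ge r$, and $G^{-1}$ and $Q^{-1}$ are bounded on $D_r$.
\end{lem}

\begin{proof}
We have $F(f^{1/2}vf^{1/2})=f^{1/2}(\sum g_ivg_i^*)f^{1/2}$. So $(F^mv)_{m\ge0}$ is bounded for each $v\in\B$. Since $F$ is bounded and self-adjoint on $L^2(\B)$, the spectral theorem shows that it is a contraction.

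The self-adjoint element $b_i$ is similar to the contraction $g_i$, so $\|b_i\|\le1$. In the same way
\[
\Bigl\|\sum_{i\le d}b_i^2\Bigr\|\le\Bigl\|\sum_{i\le d}g_i^2\Bigr\|\le\Bigl\|\sum_{i\le d}g_ig_i^*\Bigr\|^{1/2}\Bigl\|\sum_{i\le d}g_i^*g_i\Bigr\|^{1/2}\le\sqrt d .
\]
For $|z|\ge r$ it follows from \eqref{Eq:Balanced} that $r\|Q\|^2\le1+\sqrt d+t_d\|Q\|^4$. By \eqref{Eq:Decay} we can fix $d$ with $4t_d(1+\sqrt d)<r^2$. The inequality then prevents $\|Q\|^2$ from taking the value $M=2(1+\sqrt d)/r$. The set $\{z\in\C^+\colon|z|\ge r\}$ is connected, and $\|Q\|^2\le1/y$ by \eqref{Eq:Balanced}. Hence $\|Q\|^2<M$ on that set. Finally, $G^{-1}=z-\cS(G)$ and $Q^{-1}=UQG^{-1}$.
\end{proof}

\subsection{Boundary Values}

Put $\kappa=yQ^{-1}G'(z)Q^{-1}$. Since $G'=-E(R^2)$, \eqref{Eq:Ward} and \eqref{Eq:CS} give
\begin{equation}\label{Eq:Pick}
\kappa=f^{1/2}\,\Gamma f^{1/2},\qquad\|\Gamma\|\le1 .
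\end{equation}
In particular $\|\kappa\|\le1$. Differentiating \eqref{Eq:Dyson} gives $G'=G\cS(G')G-G^2$, that is,
\begin{equation}\label{Eq:kappa}
\kappa-T\kappa=-yUQ^2U,\qquad Tv=UF(v)U=\sum_iK_ivL_i^*,
\end{equation}
where $K_i=Ub_i$ and $L_i=U^*b_i$. By \eqref{Eq:Balanced} and its adjoint,
\begin{equation}\label{Eq:V}
V:=1+\sum_iK_i^2=zUQ^2,\qquad W:=1+\sum_iL_i^2=\bar zU^*Q^2 .
\end{equation}
The idea of the next lemma is that an almost fixed point of $T$ almost intertwines the $K_i$ with the $L_i$, hence $V$ with $W$, and hence $U$ with $U^*$. The last two have imaginary parts of opposite sign.

\begin{lem}\label{Lem:Rigid}
Assume \eqref{Eq:Decay}. If $z\in D_r$, $0<\eps\le\frac12$ and $Cy\le\eps^2$, then
\[
\phi\bigl(\one_{(\eps,\infty)}(|\kappa|)\bigr)\le e^{C\log^2\eps}\;y\,\|\kappa\|_1 .
\]
\end{lem}

\begin{proof}
For a contraction $T_1$ of $L^2(\B)$ put $\mathcal E(T_1)=\Re\langle\kappa-T_1\kappa,\kappa\rangle$. Then $\mathcal E(T_1^*)=\mathcal E(T_1)$ and $\|\kappa-T_1\kappa\|_2^2\le2\mathcal E(T_1)$. The identity $1-T_1T_2=(1-T_1)+(1-T_2)-(1-T_1)(1-T_2)$ therefore shows that $\mathcal E^{1/2}$ is subadditive under products. By \eqref{Eq:kappa}, $\mathcal E(T)\le\mathcal E_0:=My\|\kappa\|_1$. So a product $T_1$ of $m$ factors $T$ or $T^*$ satisfies $\mathcal E(T_1)\le m^2\mathcal E_0$.

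Such a product has the form $T_1v=\sum_\bi K_\bi vL_\bi^*$. Here $\bi=(i_1,\dots,i_m)$, the $j$th factor of $K_\bi$ is $K_{i_j}$ or $K_{i_j}^*$ according as the $j$th factor of $T_1$ is $T$ or $T^*$, and $L_\bi$ is formed likewise. The map $v\mapsto\sum K_\bi vK_\bi^*$ is a product of copies of $v\mapsto UF(v)U^*$ and its adjoint, so it is a contraction of $L^2(\B)$. The same is true of $v\mapsto\sum L_\bi vL_\bi^*$.

By polar decomposition write $\kappa=pq^*$ with $p^*p=q^*q=|\kappa|$. Then $\|p\|,\|q\|\le1$ and
\[
\langle T_1\kappa,\kappa\rangle=\sum_\bi\langle p^*K_\bi p,\,q^*L_\bi q\rangle,\qquad
\sum_\bi\|p^*K_\bi p\|_2^2=\Bigl\langle\sum_\bi K_\bi pp^*K_\bi^*,\,pp^*\Bigr\rangle\le\|\kappa\|_2^2 .
\]
Similarly $\sum\|q^*L_\bi q\|_2^2\le\|\kappa\|_2^2$. Consequently
\[
\sum_\bi\|p^*K_\bi p-q^*L_\bi q\|_2^2\le2\mathcal E(T_1)\le2m^2\mathcal E_0 .
\]
Let $V_d,W_d$ be defined by restricting the sums in \eqref{Eq:V} to $i\le d$. A monomial $\psi(V_d)$ of degree $j$ in $V_d-1$ and $V_d^*-1$ is a sum of $d^j$ of the $K_\bi$, with $m=2j$. Hence
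\begin{equation}\label{Eq:Mono}
\|p^*\psi(V_d)p-q^*\psi(W_d)q\|_2^2\le8j^2d^j\mathcal E_0 .
\end{equation}

By Lemma~\ref{Lem:Bound}, $V$, $W$ and their inverses are bounded on $D_r$, and $\|V-V_d\|$ and $\|W-W_d\|$ are at most $M^2t_d$. So there is $c_0>0$ such that the spectra of $V_d^*V_d$ and $W_d^*W_d$ lie in $[c_0,1/c_0]$ for $d\ge C$. On such elements the unitary polar factor $v(v^*v)^{-1/2}$ is a Lipschitz function of $v$, and it is approximated within $Ce^{-cN}$ by
\[
\psi_N(v)=\sqrt{c_0}\;v\sum_{j=0}^N\binom{2j}{j}4^{-j}(1-c_0v^*v)^j .
\]
The polar factors of $V$ and $W$ are $zU/|z|$ and $\bar zU^*/|z|$, and $|z/|z|-1|\le y/r$. Thus
\[
\|\psi_N(V_d)-U\|+\|\psi_N(W_d)-U^*\|\le C(e^{-cN}+t_d+y).
\]
This is at most $\eps^2$ for suitable $N\le C|\log\eps|$ and $d\le\eps^{-C}$, if the constant in the hypothesis is large enough. As a polynomial in $v-1$ and $v^*-1$, $\psi_N$ has degree $2N+1$, and the moduli of its coefficients sum to at most $C^{N+1}$. So \eqref{Eq:Mono} gives
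\[
p^*Up-q^*U^*q=A_1+A_2,\qquad\|A_1\|\le\eps^2,\qquad\|A_2\|_2^2\le e^{C\log^2\eps}\mathcal E_0 .
\]
The imaginary part of the left-hand side is $-(p^*fp+q^*fq)$. By \eqref{Eq:Pick} we also have $|\kappa|^2=p^*\kappa q=(f^{1/2}p)^*\,\Gamma\,(f^{1/2}q)$. Therefore
\[
2|\kappa|^2\le p^*fp+q^*fq\le\eps^2-\Im A_2 .
\]
Take the trace against $\Pi=\one_{(\eps,\infty)}(|\kappa|)$. This yields $\eps^2\phi(\Pi)\le\|A_2\|_2\,\phi(\Pi)^{1/2}$, and the lemma follows.
\end{proof}

\begin{thm}\label{Thm:Boundary}
Assume \eqref{Eq:Decay} and write $\ell=\log(1/y)$. For each $x>0$ there is an invertible $G(x)\in\B$ with $G(x)^{-1}=x-\cS(G(x))$ such that, for $x+iy\in D_r$ and $y\le c$,
\begin{equation}\label{Eq:Split}
G(x+iy)=G(x)+N_1+N_2,\qquad\|N_1\|\le M/\ell,\qquad\|N_2\|_1\le My/\ell .
\end{equation}
On $\R\setminus\{0\}$ the law of $X$ has a continuous even density, given for $x>0$ by $\Phi(x)=-\frac1\pi\Im\phi(G(x))$.
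\end{thm}

\begin{proof}
Since $\|\kappa\|\le1$, Lemma~\ref{Lem:Rigid} gives $\|\kappa\|_1\le\eps+e^{C\log^2\eps}y\|\kappa\|_1$. Choosing $\eps=e^{-\sqrt{\ell/(2C)}}$ we find that $\|\kappa\|_1\le2e^{-c\sqrt\ell}$ for small $y$. Apply the lemma again, now with $\eps=\ell^{-2}$. For small $y$,
\[
\phi\bigl(\one_{(\eps,\infty)}(|\kappa|)\bigr)\le2y\,e^{4C\log^2\ell-c\sqrt\ell}\le y/\ell .
\]
So $\kappa_1=\kappa\min(1,\eps/|\kappa|)$ and $\kappa_2=\kappa-\kappa_1$ satisfy $\|\kappa_1\|\le\ell^{-2}$ and $\|\kappa_2\|_1\le y/\ell$. Both are norm continuous in $z$.

Integrate $G'=Q(\kappa_1+\kappa_2)Q/y$ along vertical lines, using $\int_0^y\d t/(t\log^2t)=1/\ell$. This shows that $G(x+iy)$ has a limit $G(x)$ in $L^1(\B)$, uniformly for $r\le x\le1/r$, and it gives \eqref{Eq:Split}. Because $\|G\|\le M$, the limit lies in $\B$ and the convergence also holds in $L^2(\B)$. We may therefore pass to the limit in $G(z-\cS G)=(z-\cS G)G=1$. The last assertion is Stieltjes inversion.
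\end{proof}

\subsection{The Origin and the Higher Components}

The next argument adapts the determinant calculation of \ts{Mai--Speicher} \cite{MS} for matrix coefficients. It does not need \eqref{Eq:Decay}.

\begin{lem}\label{Lem:Atom}
If $\phi(\log|a_j|)>-\infty$ for some $j$, then $\hphi(\log|X|)>-\infty$. In particular $\mu(\{0\})=0$.
\end{lem}

\begin{proof}
At $z=iy$ we have $G=-ih$, $Q=h^{1/2}$ and $h^{-1}=y+\cS(h)$. So $y\phi(h)+\phi(h\cS(h))=1$. Put $\Psi(y)=-\phi(\log h)-\frac12\phi(h\cS(h))$. With dots denoting derivatives in $y$, the last two identities give
\[
\dot\Psi=-y\phi(\dot h)-2\phi(\dot h\,\cS(h))=\phi(h).
\]
Since $\|Qa_jQ\|\le1$ and the Fuglede--Kadison determinant is multiplicative, $\phi(\log h)+\phi(\log|a_j|)\le0$. So $\Psi$ is bounded below. Hence $\frac12\int\log(1+x^{-2})\,\mu(\d x)=\int_0^1\phi(h(iy))\,\d y$ is finite.
\end{proof}

\begin{cor}
For each $n\ge2$ the law of $Z_n(2\pi)$ is absolutely continuous, and its density is continuous on $\R\setminus\{0\}$.
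\end{cor}

\begin{proof}
Let $(\chi_i)$ be the non-constant Haar functions on $[0,2\pi]$ in their usual order. Expanding in the last variable writes each $I_n(g)$ as $\sum_iI_{n-1}(g^{(i)})\otimes\beta(\chi_i)$, which has the form \eqref{Eq:X}. The logarithm is integrable for the semicircle law. By induction and Lemma~\ref{Lem:Atom}, $\log|I_n(g)|$ therefore has finite trace whenever $I_n(g)\ne0$.

For $Z_n(2\pi)$ the coefficients are $a_i=\int\chi_i(t)Z_{n-1}(t)\,\d t$. The path $Z_{n-1}$ is $\frac12$-H\"older in norm, so $\|a_i\|=O(1/i)$ and Theorem~\ref{Thm:Boundary} applies. For $0<t<2\pi$ the map $\beta$ is bounded below on $L^2[0,t]$, so $Z_{n-1}(t)\ne0=Z_{n-1}(0)$. Thus some $a_i$ is non-zero, and there is no atom at the origin.
\end{proof}

\section{Positivity of the Density}\label{Sec:Pos}

From now on $X=X_\lambda$, so that $G(z)\in\A$. At a zero $x>0$ of the density, $G(x)$ is self-adjoint and invertible. We will show that it cannot have spectrum of both signs. If $G(x)$ were known to be a norm limit of polynomials in the $s_i$, this would follow from \cite{PV}. We only have \eqref{Eq:Split}, and so we need a quantitative statement.

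\subsection{Mass Between Two Parts of the Spectrum}

The argument is modelled on the proof of the Pimsner--Voiculescu theorem by Fredholm modules, see \ts{Connes} \cite[Section IV.5]{Connes}. Hankel operators on $\F$ were used by \ts{Miyagawa} \cite{Miyagawa}. Related results are the absence of non-trivial Malliavin differentiable projections \cite{Diez} and the free isoperimetric inequality of \ts{Shlyakhtenko} \cite{Shl}.

Let $P$ be the projection onto $\C\Omega$. The map $\Theta(v)=\sum_ir_ivr_i^*$ is a $*$-homomorphism with $\Theta(1)=1-P$. For $v\in\A$ put $H(v)=v-\Theta(v)$. We write $\Tr$ and $\|\cdot\|_{\Tr}$ for the usual trace and trace norm on $\F$.

\begin{lem}\label{Lem:Index}
If $v=v^*\in\A$ and $H(v)$ is of trace class, then
\[
\operatorname{dist}\bigl(\phi(v-\sin v),\,2\pi\mathbb Z\bigr)\le\tfrac\pi2\,\|H(e^{iv}-1)\|_{\Tr}.
\]
\end{lem}

\begin{proof}
We first show that, whenever $H(v_1),H(v_2),H(v_3)$ are Hilbert--Schmidt,
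\begin{equation}\label{Eq:Cubic}
\Tr\bigl(H(v_1)H(v_2)H(v_3)\bigr)=\phi(v_1v_2v_3).
\end{equation}
Let $\bar\bv$ be the reversal of the word $\bv$, and let $l_\bu e_\bw=e_{\bu\bw}$. The polynomial in the $s_i$ that maps $\Omega$ to $e_\bw$ is the Wick product $\sum_{\bw=\bu\bar\bv}l_\bu(l_\bv)^*$. Its image under $H$ is $\sum_{\bw=\bu\bar\bv}|e_\bu\rangle\langle e_\bv|$. For three Wick products, both sides of \eqref{Eq:Cubic} count the factorisations $\bw_1=\bu_1\bar\bu_2$, $\bw_2=\bu_2\bar\bu_3$, $\bw_3=\bu_3\bar\bu_1$. So \eqref{Eq:Cubic} holds for polynomials.

If $b\in\A$ and $b\Omega=\sum b_\bw e_\bw$, then $\langle H(b)e_\bv,e_\bu\rangle=b_{\bu\bar\bv}$ by weak continuity. So the squared Hilbert--Schmidt norm of $H(b)$ is $\sum(|\bw|+1)|b_\bw|^2\ge\|b\|_2^2$. Polynomials are dense for this norm among the elements for which it is finite, and both sides of \eqref{Eq:Cubic} are separately continuous in each $v_j$. This proves \eqref{Eq:Cubic}.

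Put $S_t=e^{-it\Theta(v)}e^{itv}$. Then $\frac{\d}{\d t}S_t=ie^{-it\Theta(v)}H(v)e^{itv}$. So $S_t-1$ is of trace class and $\det S_1=e^{i\Tr H(v)}$. Let $H_t=H(e^{itv}-1)=e^{itv}-e^{it\Theta(v)}$. Since $H_tH_t^*=2-2\Re(e^{itv}e^{-it\Theta(v)})$, we obtain from \eqref{Eq:Cubic}
\[
\frac{\d}{\d t}\Im\Tr(S_t-1)=\Tr H(v)-\tfrac12\Tr\bigl(H(v)H_tH_t^*\bigr)=\Tr H(v)-\phi\bigl(v(1-\cos tv)\bigr).
\]
Let $e^{i\vartheta_j}$, with $|\vartheta_j|\le\pi$, be the eigenvalues of $S_1$. Integration gives
\[
\phi(v-\sin v)=\Tr H(v)-\sum_j\sin\vartheta_j\equiv\sum_j(\vartheta_j-\sin\vartheta_j)\pmod{2\pi}.
\]
Finally, $|\vartheta_j-\sin\vartheta_j|\le\frac\pi2|e^{i\vartheta_j}-1|$ and $\|S_1-1\|_{\Tr}=\|H_1\|_{\Tr}$.
\end{proof}

\begin{lem}\label{Lem:Cheeger}
Let $Y=Y^*\in\A$ have law $\nu$, and suppose that
\begin{equation}\label{Eq:Lip}
\|aH(Y)\Theta(b)\|_{\Tr}\le L\|a\|_2\|b\|_2\qquad\text{for all }a,b\in\A .
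\end{equation}
Then for every $\sigma>0$,
\[
\sigma\min\bigl\{\nu((-\infty,-\sigma)),\ \nu((\sigma,\infty))\bigr\}\le L\,\nu([-\sigma,\sigma]).
\]
\end{lem}

\begin{proof}
The operator $H(Y)=H(Y)\Theta(1)+YP$ is of trace class. For $t\in\R$ and $\delta>0$ let $v=2\arg(t+i\delta-Y)$, with $\arg$ taking values in $(0,\pi)$. This is a function of $Y$ that is holomorphic near $\R$. By Cauchy's formula $H(v)$ is also of trace class.

Put $u=(t-i\delta-Y)^{-1}$. Then $e^{iv}-1=2i\delta u$, and the resolvent identity gives $H(u)=uP+uH(Y)\Theta(u)$. By Lemma~\ref{Lem:Index},
\[
\operatorname{dist}\bigl(\phi(v-\sin v),2\pi\mathbb Z\bigr)\le\pi\delta\|u\|_2+\pi L\,\delta\|u\|_2^2 .
\]
Integrate over $t\in[-\sigma,\sigma]$ and let $\delta\to0$. The function $\delta\|u\|_2^2/\pi$ is the Poisson integral of $\nu$. So the first term on the right contributes $O(\sqrt\delta)$, and the second at most $\pi^2L\,\nu([-\sigma,\sigma])+o(1)$. On the left, $\phi(v-\sin v)\to2\pi\nu((t,\infty))$ unless $t$ is an atom. The limit of the integral is therefore at least $4\pi\sigma$ times the minimum in the statement.
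\end{proof}

\begin{lem}\label{Lem:Lip}
For $z\in\C^+$, the element $Y=\Re G(z)$ satisfies \eqref{Eq:Lip} with $L=\sqrt{t_0}\,\|h\|/y$.
\end{lem}

\begin{proof}
We work in $B(\F)\otimes\A$, with $\Theta$ and $P$ acting on the first factor. There $X-\Theta(X)=J+J^*$, where $J=\sum\lambda_i|\Omega\rangle\langle e_i|\otimes s_i$. We have $J=PJ$ and $J^*\Theta(R)=0$. The resolvent identity gives $R(1-P)-\Theta(R)=RJ\Theta(R)$, so that
\[
aH(G)\Theta(b)=E\bigl[(aRP)\,(J\Theta(Rb))\bigr].
\]
The trace norm of this is at most the product of the $L^2(\Tr\otimes\phi)$-norms of the two factors. By \eqref{Eq:Ward} the square of the first is $\|aR\|_2^2\le\|h\|\,\|a\|_2^2/y$. Since $\langle\Theta(v)e_j,e_i\rangle=\delta_{ij}\phi(v)$, the square of the second is
\[
\sum_i\lambda_i^2\,\|(1\otimes s_i)Rb\|_2^2\le t_0\|Rb\|_2^2\le t_0\|h\|\,\|b\|_2^2/y .
\]
The same calculation with $R^*=(\bar z-X)^{-1}$ in place of $R$ applies to $G^*$.
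\end{proof}

\subsection{The Support and Its Maximum}

\begin{thm}\label{Thm:Pos}
Suppose that $\lambda_i=O(i^{-\gamma})$ with $\gamma>3/4$, and let $\rho=\|X_\lambda\|$. The law of $X_\lambda$ is absolutely continuous with support $[-\rho,\rho]$. Its density $\Phi$ is continuous on $\R\setminus\{0\}$, and $\Phi(x)>0$ for $0<|x|<\rho$. Moreover $\rho$ is the least number $x$ for which $b^{-1}+\cS(b)=x$ has a positive invertible solution $b\in\A$.
\end{thm}

\begin{proof}
Absolute continuity and continuity follow from Theorem~\ref{Thm:Boundary} and Lemma~\ref{Lem:Atom}. Suppose that $x>0$ and $\Phi(x)=0$. Since $\phi$ is faithful and $\Im G(x)\le0$, the invertible element $G(x)$ is self-adjoint. Choose $\sigma>0$ with $|G(x)|\ge3\sigma$.

Let $Y=\Re G(x+iy)$, let $\nu_y$ be its law, and put $\Pi=\one_{[-\sigma,\sigma]}(Y)$. In the notation of \eqref{Eq:Split}, $Y_1=G(x)+\Re N_1$ satisfies $\|Y_1^{-1}\|\le1/(2\sigma)$ for small $y$. From $\Pi=Y_1^{-1}(Y-\Re N_2)\Pi$ we get $\phi(\Pi)\le\frac12\phi(\Pi)+\|N_2\|_1/(2\sigma)$. Therefore
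\[
\nu_y([-\sigma,\sigma])\le\frac{My}{\sigma\log(1/y)} .
\]
By Lemma~\ref{Lem:Lip} we may apply Lemma~\ref{Lem:Cheeger} with $L=\sqrt{t_0}M/y$. It shows that the smaller of $\nu_y((-\infty,-\sigma))$ and $\nu_y((\sigma,\infty))$ tends to $0$ with $y$. But $\nu_y$ converges weakly to the law of $G(x)$. So $G(x)$ is either positive or negative, and $x=G(x)^{-1}+\cS(G(x))$ excludes the second case.

We finish with the factorisation behind \ts{Lehner}'s norm formula \cite{Lehner}. Let $b$ be any positive invertible solution of $b^{-1}+\cS(b)=x$, and put $\Lambda=\sum a_i\otimes l_i$. Then $X=\Lambda+\Lambda^*$ and $\Lambda^*b\Lambda=\cS(b)$, so
\[
x-X=(b^{-1/2}-b^{1/2}\Lambda)^*(b^{-1/2}-b^{1/2}\Lambda)\ge0 .
\]
The spectrum of $X$ is symmetric, whence $x\ge\rho$. In particular $\Phi$ has no zero in $(0,\rho)$. By continuity $\Phi(\rho)=0$, so $b=G(\rho)$ is a positive invertible solution for $x=\rho$.
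\end{proof}

\section{Analyticity of the Density}\label{Sec:An}

Throughout this section we assume that
\begin{equation}\label{Eq:TwoSided}
C_1^{-1}i^{-\gamma}\le\lambda_i\le C_1i^{-\gamma}\quad\text{for all $i$, with }\gamma>3/4,
\end{equation}
and constants may depend on $C_1$. The main step is to improve the scalar bound $\phi(h)\ge c$ to the operator bound $h\ge c$.

\subsection{Removing the High Frequencies}

Let $\A_k$ be the von Neumann algebra generated by $s_1,\dots,s_{2^k}$. Let $\cS_k$ and $G_k$ be the covariance map and the Cauchy transform of $\sum_{i\le2^k}\lambda_is_i\otimes s_i$. For $z\in\C^+$ we have $G_k(z)\in\A_k$, and $G_k(z)\to G(z)$ in norm. Put
\[
\theta_k=\sum_{2^k<i\le2^{k+1}}\lambda_i^2\asymp2^{(1-2\gamma)k},\qquad\Delta_k(b)=\cS_{k+1}(b)-\cS_k(b)-\theta_k\phi(b).
\]
For $b\in\A_k$ and $i>2^k$ we have $l_i^*bl_i=\phi(b)$. So $\Delta_k(b)=\sum\lambda_i^2(l_ibl_i^*+l_ibl_i+l_i^*bl_i^*)$, summed over $2^k<i\le2^{k+1}$. The first of these three sums has norm at most $\|b\|\max\lambda_i^2$. Each of the other two has norm $(\sum\lambda_i^4)^{1/2}\|b\|_2$. Thus
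\begin{equation}\label{Eq:Block}
\|\Delta_k(b)\|\le C\theta_k\bigl(2^{-k}\|b\|+2^{-k/2}\|b\|_2\bigr),\qquad b\in\A_k .
\end{equation}
So a dyadic block acts almost like free convolution with a semicircle law of variance $\theta_k$. We remove the blocks one at a time while following the characteristics of that convolution, as is done in proofs of local laws for random matrices \cite{vSW}.

We use the following result of \ts{Biane} \cite{Biane}: if $G_\nu$ is the Cauchy transform of a probability measure and $\theta>0$, then every point of $\C^+$ has the form $\omega+\theta G_\nu(\omega)$ with $\omega\in\C^+$. Fix $z=x+iy\in\C^+$, and take $K$ so large that $\theta_K\le y^2$. Put $z_K=z$, and choose $z_{K-1},\dots,z_0\in\C^+$ with
\[
z_k+\theta_k\phi(G_k(z_k))=z_{k+1}.
\]
Write $B_k=G_k(z_k)$, $h_k=-\Im B_k$, $m_k=\phi(h_k)$ and $y_k=\Im z_k$. Then $y_k=y_{k+1}+\theta_km_k$ for $k<K$, and $m_K\le1/y$. Together with \eqref{Eq:Ward} this gives
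\begin{equation}\label{Eq:Flow}
y_k\ge\theta_km_k,\qquad\|B_k\|_2^2\le m_k/y_k\le1/\theta_k\qquad(0\le k\le K).
\end{equation}
In particular $|z_k-z_{k+1}|\le\sqrt{\theta_k}$.

\begin{lem}\label{Lem:Step}
There is a constant $C_2=C_2(C_1,\gamma)$ with the following property. For $k<K$ put
\[
n_k=2^{-k}\|B_k\|+2^{-k/2}\|B_k\|_2,\qquad\delta_k=C_2\,n_k/m_{k+1}.
\]
If $\delta_k\le\frac12$, then $B_k-B_{k+1}=h_k^{1/2}\,\Gamma_k\,h_{k+1}^{1/2}$ with $\|\Gamma_k\|\le2\delta_k$.
\end{lem}

\begin{proof}
Let $\Delta=\Delta_k(B_k)$. By \eqref{Eq:Block} and \eqref{Eq:Flow} we can choose $C_2$ so that $\|\Delta\|\le\delta_ky_{k+1}$. Then $\Im(z_{k+1}+\Delta)\ge y_{k+1}/2$, and
\[
B_k^{-1}=z_k-\cS_k(B_k)=z_{k+1}+\Delta-\cS_{k+1}(B_k).
\]
Uniqueness in \eqref{Eq:Dyson} shows that $B_k=G_{k+1}(z_{k+1}+\Delta)$. Hence $B_k-B_{k+1}=-E(R_1\Delta R_2)$, where $R_1$ and $R_2$ are the resolvents of level $k+1$ at $z_{k+1}+\Delta$ and $z_{k+1}$. Now apply \eqref{Eq:Ward} and \eqref{Eq:CS}.
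\end{proof}

\begin{prop}\label{Prop:Harnack}
Assume \eqref{Eq:TwoSided}. For $0<r<1$ and $m>0$ there is $c>0$ such that $h(z)\ge c$ for every $z\in D_r$ with $\phi(h(z))\ge3m$.
\end{prop}

\begin{proof}
Here constants may also depend on $m$, but not on $z$ or $K$. Take $k_0$ with $\sum_{k\ge k_0}\sqrt{\theta_k}\le r/2$. For $k\ge k_0$ we have $|z_k|\ge r/2$. Lemma~\ref{Lem:Bound}, applied to the truncated sequences, gives $\|B_k\|\le C$. So $\delta_k\le C2^{-k/2}/m_{k+1}$.

For large $K$ we have $m_K\ge2m$. Suppose that $k\ge k_0$ and that $m_j\ge m$ for $k<j\le K$. If $k_0$ is large enough, Lemma~\ref{Lem:Step} applies at each step from $k$ to $K$ and gives
\[
\|B_k-B_K\|\le C2^{-k/2}\le m .
\]
Then $m_k\ge m$ as well. By downward induction both bounds hold for $k_0\le k\le K$. Using \eqref{Eq:Block} for $h_k$, we find
\[
\cS(h(z))\ge(\cS_{k+1}-\cS_k)(h(z))\ge\theta_k\bigl(m-C2^{-k/2}-4\|G(z)-G_K(z)\|\bigr).
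\]
Fix $k\ge k_0$ with $C2^{-k/2}\le m/2$ and let $K\to\infty$. This shows that $\cS(h)\ge\theta_km/2$. Finally $h=G^*(y+\cS(h))G$, and $G^{-1}$ is bounded on $D_r$.
\end{proof}

The same construction controls the density near the origin. Some hypothesis is needed for this, because the density of $s_1\otimes s_1$ diverges logarithmically there.

\begin{prop}\label{Prop:Bounded}
If \eqref{Eq:TwoSided} holds with $3/4<\gamma\le1$, then $\Phi$ is bounded.
\end{prop}

\begin{proof}
Now $\theta_k\ge c2^{-k}$. By \eqref{Eq:Flow}, $\|B_k\|_2\le C2^{k/2}$ and $\|B_k\|\le1/y_{k+1}\le C2^k/m_{k+1}$. So $n_k\le C_3$ whenever $m_{k+1}\ge1$, with $C_3$ independent of $z\in\C^+$. Put $m_*=\max(1,100\,C_2C_3)$.

Let $j\ge0$ be the least index such that $m_k\ge m_*$ for all $j<k\le K$. Either $j=0$ or $m_j<m_*$, so $m_j\le\max(m_*,\theta_0^{-1/2})$. For $j\le k<K$ we have $\delta_k\le\frac1{100}$. Lemma~\ref{Lem:Step} and H\"older's inequality give
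\[
\|B_k-B_{k+1}\|_p\le\delta_k\bigl(\|h_k\|_p+\|h_{k+1}\|_p\bigr),\qquad p=1,2,\infty .
\]
So each of $m_k$, $\|B_k\|_2$ and $\|B_k\|$ grows by a factor of at most $1+3\delta_k$ when $k$ increases by one. It follows that $n_k\le(\frac34)^{k-j}C_3$ and $\delta_k\le\frac1{100}(\frac34)^{k-j}$ for $j\le k<K$. Hence $m_K\le2m_j$. Letting $K\to\infty$, we see that $\phi(h(z))$ is bounded on $\C^+$.
\end{proof}

\subsection{Analytic Continuation}

\begin{lem}\label{Lem:Stable}
Let $0<r<1$ and $c_0>0$. There are $y_0,C>0$ such that $1-T$ has an inverse of norm at most $C$ on $(\A,\|\cdot\|)$ whenever $z\in D_r$, $y\le y_0$ and $h(z)\ge c_0$.
\end{lem}

\begin{proof}
For these $z$ the elements $f$, $Q$ and their inverses are bounded. If $y_0$ is small, we also have $\Im(zG)=-xh+y\Re G\le-c$. Conjugation by $v\mapsto f^{1/2}vf^{1/2}$ turns $T$ into
\[
\widetilde Tv=\sum_i\widetilde K_iv\widetilde L_i^*,\qquad\widetilde K_i=Ug_i,\quad\widetilde L_i=U^*g_i .
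\]
This is a strict contraction, so $1-\widetilde T$ is invertible.

Suppose that the inverses are unbounded. Along a sequence of points $z$ there are then $v\in\A$ with $\|v\|=1$ and $\|v-\widetilde Tv\|\to0$. Choose unit vectors $\xi,\xi'\in\F$ with $\langle v\xi',\xi\rangle\to1$. Write $\widetilde K_\bi=\widetilde K_{i_1}\cdots\widetilde K_{i_m}$, and likewise $\widetilde L_\bi$. For fixed $m$,
\[
\sum_\bi\langle v\widetilde L_\bi^*\xi',\widetilde K_\bi^*\xi\rangle=\langle(\widetilde T^mv)\xi',\xi\rangle\to1,
\]
while $\sum\|\widetilde K_\bi^*\xi\|^2\le1$ and $\sum\|\widetilde L_\bi^*\xi'\|^2\le1$. Hence $v\widetilde L_\bi^*\xi'-\widetilde K_\bi^*\xi\to0$ for every $\bi$. The series $\widetilde V=1+\sum\widetilde K_i^2$ and $\widetilde W=1+\sum\widetilde L_i^2$ are bounded and converge uniformly in $z$. So, for each fixed $t>0$,
\begin{equation}\label{Eq:Exp}
v\,(e^{it\widetilde W})^*\xi'-(e^{it\widetilde V})^*\xi\to0 .
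\end{equation}
By \eqref{Eq:V}, $\widetilde V=S^{-1}(zG)S$ and $\widetilde W=S^{-1}(zG)^*S$ with $S=Qf^{1/2}$. Since $\|e^{-itzG}\|\le e^{-ct}$, both $e^{it\widetilde W}$ and $e^{-it\widetilde V}$ have norm at most $Ce^{-ct}$. Thus the first vector in \eqref{Eq:Exp} has norm at most $Ce^{-ct}$ and the second has norm at least $e^{ct}/C$. For large $t$ this is a contradiction.
\end{proof}

\begin{thm}\label{Thm:Analytic}
Assume \eqref{Eq:TwoSided}. Then $G$ extends holomorphically, with values in $\A$, across every $x_0$ with $0<|x_0|<\|X_\lambda\|$. In particular $\Phi$ is real analytic at these points.
\end{thm}

\begin{proof}
We may assume that $x_0>0$. By Theorems~\ref{Thm:Boundary} and~\ref{Thm:Pos}, $\phi(h)$ is bounded below by a positive constant on an upper half-disc centred at $x_0$. Proposition~\ref{Prop:Harnack} and Lemma~\ref{Lem:Stable} apply on a smaller half-disc. There the map
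\[
\mathcal L_zv=v-G\,\cS(v)\,G,
\]
which is conjugate to $1-T$ by $v\mapsto QvQ$, has a uniformly bounded inverse. So $G'=-\mathcal L_z^{-1}(G^2)$ is bounded, $G(z)\to G(x_0)$ in norm as $z\to x_0$, and $\mathcal L_{x_0}$ is invertible. This map is the derivative in $b$ of $b-(z-\cS(b))^{-1}$ at $(z,b)=(x_0,G(x_0))$. The holomorphic implicit function theorem gives a solution of \eqref{Eq:Dyson} on a disc about $x_0$, and by local uniqueness it extends $G$.
\end{proof}

The sequence \eqref{Eq:lambdaZ} satisfies \eqref{Eq:TwoSided} with $\gamma=1$. Theorems~\ref{Thm:NotFID}, \ref{Thm:Pos} and~\ref{Thm:Analytic} and Proposition~\ref{Prop:Bounded} now combine to give our main result.

\begin{thm}\label{Thm:Main}
Let $Z$ be the second component of the signature of the free Brownian bridge on $[0,2\pi]$, and let $\rho=\|Z\|$.
\begin{enumerate}[(i)]
\item The law of $Z$ has support $[-\rho,\rho]$ and a bounded even density $\Phi$.
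\item The density is continuous on $\R\setminus\{0\}$, and $\Phi(\pm\rho)=0$.
\item The density is strictly positive and real analytic on $(-\rho,0)\cup(0,\rho)$.
\item The law of $Z$ is not freely infinitely divisible.
\end{enumerate}
\end{thm}

Parts (i)--(iii) also hold for the second component of the signature of free Brownian motion on $[0,1]$. Indeed, the singular value decomposition of the kernel $\one_{\{u_1<u_2\}}$ shows that it has the law of $X_\lambda$ with $\lambda_i=1/((i-\frac12)\pi)$.

\end{document}
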